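# Parametric deconvolution of positive spikes when the point spread function has holes

Claude

*Autonomous unpublished manuscript*

## Abstract

A constant baseline and $p$ positive spikes on the circle, blurred by a known point spread function, can be recovered from the Fourier coefficients of orders $0,\dots,p$. This requires that the point spread function have no hole, that is, no vanishing Fourier coefficient, in that range. We ask how many more coefficients a hole costs. For a single hole at frequency $h\le p$, the coefficients up to order $K\ge p$ identify every model with at most $p$ spikes if and only if $K\ge h(2\lfloor p/h\rfloor+1)$. From this same cutoff on, the hole can be filled by maximizing the smallest eigenvalue of a Toeplitz matrix. The error in the filled value is at most proportional to the noise, uniformly over spike locations and heights. With $r$ holes, $K=(2r+1)p$ always suffices and can be necessary. We also find the exact cutoff of the filling method for a band of consecutive holes. For a fixed finite nonempty set of holes and $p\to\infty$, identification needs $K\sim2p$, whereas filling needs $K\sim p/\alpha$ for an extremal constant $\alpha$ of the set. The two rates agree exactly when all the holes contain the same power of 2. These are worst-case results, with spikes allowed anywhere on the circle. For independent uniform locations and a fixed finite nonempty set of holes, the number of extra coefficients needed for filling is of order $\sqrt p$.

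## 1 Introduction and background

Many instruments record a sparse train of positive spikes after it has been blurred by a known function $w$ and added to an unknown baseline. Li and Speed [11] treat the recovery of such a train as a problem of parameter estimation. They divide the Fourier coefficients of the record by those of $w$ and place the quotients in a Toeplitz matrix. Following Pisarenko [12], they read the baseline from its smallest eigenvalue and the spike locations from the corresponding eigenvector. By a theorem of Carathéodory [8], frequencies up to $p$ suffice for $p$ spikes.

Our question concerns the third of their conditions on $w$, which says that none of the divisors is zero. A frequency at which it fails is called a hole. A box-shaped blur has holes when its width divides the period, and so does a blur with a suitably spaced echo. A very small coefficient is, in practice, a hole as well. A slowly drifting baseline has the same effect, since it makes the lowest frequencies useless. Counting parameters suggests that each lost frequency could be replaced by one or two higher ones. We shall see that a single hole can triple the required range of frequencies.

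Missing entries of Toeplitz matrices have been studied mainly in array processing. Fuchs [6] extended Pisarenko's method to sparse arrays by viewing it as $\ell_1$ minimization. Abramovich, Spencer and Gorokhov [1] used positive definite completions, and Qiao and Pal [13] bounded the error of such completions. The algorithm we analyze is of this known type. For spikes at arbitrary positions, two classical guarantees are available. Carathéodory's theorem applies when the first hole lies beyond $p$. Prony's argument identifies the spikes from $2p$ consecutive frequencies, for instance those following the last hole.

Other guarantees restrict the spikes. Tang, Bhaskar, Shah and Recht [14] allow randomly missing frequencies when the spikes are well separated. Donoho and Stark [4] treat spikes of either sign on a grid of $N$ points, under the condition that twice the number of spikes times the number of missing frequencies is less than $N$. The recovery of nonnegative vectors is tied to neighborliness by Donoho and Tanner [5], and the trigonometric moment curve without its even frequencies is studied by Barvinok and Novik [3]. We know of no earlier determination of the exact cutoff for even one hole.

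We determine this cutoff, and show that a convex method attains it stably, with no grid and no separation assumption. We then treat several holes, where a gap can open between what is identifiable and what the convex method recovers. The main device is a set of integers whose differences avoid the holes. It gives a subspace on which the unknown part of the Toeplitz form vanishes, as in Cvetković's inertia bound for independent sets in graphs [7]. To reach the exact cutoffs we combine this with an argument in the spirit of Iohvidov's theory of singular Toeplitz forms [9].

Section 2 sets out the model. Section 3 describes the estimation procedure and its statistical properties. The worst-case cutoffs are given in Section 4, and randomly placed spikes are considered in Section 5. Section 6 contains examples and the limits of the results. All proofs are collected in the appendix.

## 2 The spike-convolution model with holes

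Let $w$ be real, $2\pi$-periodic and twice continuously differentiable, with Fourier coefficients $v_k=\frac1{2\pi}\int_{-\pi}^{\pi}w(t)e^{ikt}\,dt$, normalized by $v_0=1$. Let $H$ be a set of positive integers which contains every $k\ge1$ with $v_k=0$. We call its elements holes. A model of order $p_0$ is a signal

$$
y(t)=A_0+\sum_{j=1}^{p_0}A_j\,w(t-\tau_j),
\tag{1}
$$

where $A_0$ is real, the heights $A_1,\dots,A_{p_0}$ are positive, and the $\tau_j$ are distinct points of the circle. Two models are regarded as the same when their baselines and spikes are the same. Unlike [11], we do not keep the spikes away from $\pm\pi$; see Section 6.3.

The trigonometric moments of the model are

$$
g_k=A_0\,1_{\{k=0\}}+\sum_{j=1}^{p_0}A_je^{ik\tau_j}.
\tag{2}
$$

If $|k|\notin H$, then $g_k$ is the $k$th Fourier coefficient of $y$ divided by $v_k$. Throughout, $p\ge1$ is an upper bound on the order and $K\ge p$ is a cutoff. The *observed moments* are the $g_k$ with $0\le k\le K$ and $k\notin H$.

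We need some notation. Let $\mathcal P_d$ denote the polynomials of degree at most $d$. A polynomial $P=\sum P_sz^s$ is identified with its vector of coefficients, and $\operatorname{ord}P$ is its lowest exponent. For a sequence $c=(c_k)_{|k|\le K}$ with $c_{-k}=\bar c_k$, put $T(c)=(c_{j-i})_{i,j=0,\dots,K}$. The norm of a matrix is its spectral norm. We call $c$ a *hole sequence* if $c_k=0$ whenever $|k|\notin H$; in particular $c_0=0$.

For $G=T(g)$ and $P\in\mathcal P_K$ we have

$$
P^*GP=A_0\sum_s|P_s|^2+\sum_{j=1}^{p_0}A_j|P(e^{i\tau_j})|^2 .
\tag{3}
$$

Thus, for $p_0\le K$, the smallest eigenvalue of $G$ is $A_0$, and its eigenspace consists of the polynomials that vanish at the spikes. In particular $g_0,\dots,g_p$ determine a model of order at most $p$.

We call the cutoff $K$ *identifying* if distinct models of order at most $p$ always have distinct observed moments.

## 3 The completed trigonometric moment estimates

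Suppose that estimates $\hat g_k$ of the observed moments are given, with $\hat g_0$ real and $\hat g_{-k}=\overline{\hat g_k}$. The following procedure attributes as much of the signal as possible to the baseline.

**Algorithm 3.1** *Filling the holes.*

1. Form the Toeplitz matrix $\hat G=T(\hat g)$, leaving the entries $\hat g_k$ with $|k|\in H$ unspecified.
2. Choose these entries, keeping $\hat G$ Hermitian and Toeplitz, so as to maximize its smallest eigenvalue.

This is a semidefinite program. A maximizer exists, because the smallest eigenvalue is at most $\hat g_0-|\hat g_k|$ for $1\le k\le K$.

We call $K$ *exact* if, for every model of order at most $p$ and error-free input, the true moments are the only maximizer. We call $K$ *stable* if there is a constant $C=C(p,K,H)$ such that, for every such model, every input and every maximizer,

$$
\max_{0\le k\le K}|\hat g_k-g_k|\le C\max_{0\le k\le K,\ k\notin H}|\hat g_k-g_k| .
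\tag{4}
$$

Note that $C$ may not depend on the heights or on the distances between spikes. A stable cutoff is exact, and an exact cutoff is identifying.

Let $K_I$, $K_E$ and $K_S$ be the least integers $\ge p$ from which on all cutoffs are identifying, exact and stable, respectively. They depend on $p$ and $H$, and $K_I\le K_E\le K_S$.

Stability can be checked without reference to the heights. Let $\mathcal U_p$ be the set of monic polynomials of degree $p$ whose zeros all lie on the unit circle, repeated zeros being allowed.

**Proposition 3.1** *Suppose that for every $U\in\mathcal U_p$ and every nonzero hole sequence $c$, there is a $Q\in U\mathcal P_{K-p}$ with $Q^*T(c)Q<0$. Then $K$ is stable.*

Now suppose we observe $z(t_l)=y(t_l)+\epsilon_l$ at the $n$ points $t_l=2\pi l/n$, where the errors are i.i.d. with mean zero and finite variance. For $k\notin H$, take $\hat g_k=(nv_k)^{-1}\sum_lz(t_l)e^{ikt_l}$.

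**Algorithm 3.2** *Estimating the order and the parameters.*

1. Complete $\hat G$ by Algorithm 3.1.
2. Let $\hat p$ be the number of eigenvalues of $\hat G$ that exceed the smallest one by more than $n^{-1/4}$.
3. Apply the trigonometric moment method [11, Algorithms 3.1 and 3.2] of order $\hat p$ to $\hat g_0,\dots,\hat g_{\hat p}$. It takes the baseline from the smallest eigenvalue of their Toeplitz matrix, the locations from the zeros of the corresponding eigenvector, and the heights from (2).

**Proposition 3.2** *Fix a stable cutoff $K$ and a model of order $p_0\le p$. As $n\to\infty$, we have $P(\hat p=p_0)\to1$, and the estimates of the baseline, heights and locations are $\sqrt n$-consistent. Moreover, the derivatives of $y$ with respect to these $2p_0+1$ parameters are linearly independent.*

The last statement says that the limiting Fisher information under normal errors is invertible. This and a $\sqrt n$-consistent starting value are what the Gauss–Newton step of [11, Section 4] requires.

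## 4 The number of moments required

If the first hole lies beyond $p$, then $K_I=K_E=K_S=p$; see Lemma 7.2. We turn to holes that matter.

### 4.1 A single hole

**Theorem 4.1** *Let $H=\{h\}$ with $1\le h\le p$. Then*

$$
K_I=K_E=K_S=h\left(2\left\lfloor\frac ph\right\rfloor+1\right),
\tag{5}
$$

*and no smaller cutoff is identifying.*

We make three remarks. First, the value (5) lies between $3(p+1)/2$ and $3p$, and it is not monotone in $h$. Second, it is smaller than Prony's bound $2p+h$ unless $h$ divides $p$, and it can be smaller than $2p$. Third, the three cutoffs coincide. As soon as the model is identifiable at all, the missing moment can be found by a concave maximization over one complex variable, with the uniform bound (4).

With a somewhat larger cutoff the constant becomes explicit. Let $E$ be the Toeplitz matrix formed from the errors $\hat g_k-g_k$ in the observed moments, with zeros at the holes.

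**Proposition 4.1** *Let $H=\{h\}$ with $h\le p$. Put $q=\lfloor p/h\rfloor$ and $M=\lfloor(K+1)/h\rfloor$. If $M\ge2q+2$, then for every model of order at most $p$,*

$$
|\hat g_h-g_h|\le\frac{\|E\|}{\cos\{\pi(q+1)/(M+1)\}} .
$$

*In particular, $|\hat g_h-g_h|\le2\|E\|$ when $K\ge3p+2h-1$.*

### 4.2 Several holes

Each hole costs at most $2p$ frequencies, wherever it lies.

**Theorem 4.2** *If at most $r$ holes lie in $[1,K]$ and $K\ge(2r+1)p$, then $K$ is stable. For $H=\{p,3p,\dots,(2r-1)p\}$ we have $K_I=K_E=K_S=(2r+1)p$.*

This is the count of Donoho and Stark [4] for $N=2K+1$, if frequency zero is regarded as lost to the baseline. Here it holds for positive spikes at arbitrary positions. When the holes are confined to a known range, more can be said.

**Theorem 4.3** *Let $H$ be finite, with smallest element $a\le p$ and largest element $b$. Then*

$$
K_S\le K^*:=\max_{h\in H,\ h\le p}\left\{(h+b)\left\lfloor\frac ph\right\rfloor+h\right\}.
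\tag{6}
$$

*We have $K_E=K_S=K^*$ in each of the following cases.*

1. *$H=\{a,a+1,\dots,b\}$.*
2. *$H=\{a,2a,\dots,ra\}$. Here $K^*=a\{(r+1)\lfloor p/a\rfloor+1\}$.*

**Corollary 4.1** *For $H=\{1,\dots,r\}$ with $r\ge1$, we have $K_E=K_S=(r+1)p+1$, while $K_I=2p+r$.*

Thus the agreement of the three cutoffs in Theorem 4.1 can fail with two holes. The next result explains when it fails for large orders.

### 4.3 Large orders

For a finite nonempty $H$, define

$$
\alpha(H)=\inf_f\ \frac1{2\pi}\operatorname{meas}\{\theta\in[0,2\pi):f(\theta)<0\},
$$

where $f$ runs over the nonzero real trigonometric polynomials with all their frequencies in $\pm H$.

**Theorem 4.4** *Let $H$ have $r$ elements, the smallest being $a\le p$ and the largest $b$. Write $\alpha=\alpha(H)$.*

1. *We have $2p-a+2\le K_I\le2p+b$, and*
$$
\frac{p+1}{\alpha}-b-1\le K_E\le K_S\le\frac{p+b}{\alpha}-b .
$$
2. *We have $1/(r+1)\le\alpha\le1/2$. Moreover, $\alpha=1/2$ if and only if all elements of $H$ are odd multiples of one and the same power of 2.*

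For fixed $H$, therefore, $K_S-K_I$ stays bounded as $p\to\infty$ under the arithmetic condition in part 2, and grows linearly otherwise. For example, it is bounded for $H=\{1,3\}$ and $H=\{2,6,10\}$, but not for $H=\{1,2\}$.

Constants of this kind have their own literature. Babenko [2] proved that $\alpha(\{1,\dots,r\})=1/(r+1)$, and related sign problems are treated by Ulanovskii [15]. We do not claim the elementary bounds on $\alpha$ as new. The point of the theorem is that $\alpha$ governs the deconvolution problem.

## 5 Randomly placed spikes

The lower bounds above come from regularly spaced spikes. For random locations the cost is much smaller, although it still grows with $p$.

**Theorem 5.1** *Let $H$ be fixed, finite and nonempty. Let $\tau_1,\dots,\tau_p$ be independent and uniform on the circle, with arbitrary positive heights and an arbitrary baseline. Let $K=K(p)\ge p$, and let $\pi_p$ be the probability that, with error-free input, the true moments are the only maximizer in Algorithm 3.1. As $p\to\infty$,*

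$$
\pi_p\to1\quad\text{if }\ \frac{K-p}{\sqrt p}\to\infty,
\qquad
\pi_p\to0\quad\text{if }\ \frac{K-p}{\sqrt p}\to0 .
$$

The scale $\sqrt p$ comes from the polynomial that vanishes at the spikes. Its log modulus fluctuates around the circle like $\sqrt p$ times a Brownian bridge, and the remaining $K-p$ degrees have to compensate for this.

## 6 Examples and discussion

### 6.1 Two examples

**Example 6.1** Take $p=7$, the order of the simulated model in [11], and one hole at $h$. Table 1 lists the cutoffs.

| $h$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| exact cutoff (5) | 15 | 14 | 15 | 12 | 15 | 18 | 21 |
| Prony's bound $2p+h$ | 15 | 16 | 17 | 18 | 19 | 20 | 21 |

*Table 1: Cutoffs for seven spikes and one hole. With no hole the cutoff is 7.*

**Example 6.2** Place spikes of height $\sin\{\pi j/(p+1)\}$ at $\pi j/(p+1)$, for $j=1,\dots,p$. This run and its translate by $\pi$ occupy opposite halves of the circle. Nevertheless, by Lemma 7.1 with $f=\sin\theta$, they have the same moments of orders $0,2,3,\dots,2p$. If the first moment is lost, no method based on these moments can tell which half contains the spikes.

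### 6.2 Drifting baselines and small coefficients

Suppose the constant $A_0$ in (1) is replaced by an unknown trigonometric polynomial of degree $r$. The moments of orders $1,\dots,r$ are then lost, and Corollary 4.1 applies. If $w$ has no holes of its own, the spikes are identifiable from order $2p+r$ on, but Algorithm 3.1 needs order $(r+1)p+1$ in the worst case.

We may also put into $H$ any frequency at which $v_k$ is merely small. At a stable cutoff, the error bound (4) does not involve that coefficient.

### 6.3 Scope of the results

In [11], $w$ is supported in $(-\kappa_1,\kappa_2)$ and the spikes are confined to $(-\pi+\kappa_1,\pi-\kappa_2)$. All our upper bounds on cutoffs remain valid under this restriction. The lower bounds use the whole circle. An example carries over, after a rotation, if its points leave a gap longer than $\kappa_1+\kappa_2$. We have not determined the cutoffs for the restricted model in general.

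The uniform bound (4) concerns moments. The passage from moments to locations is the same as without holes, and it is still ill-conditioned for close spikes. Except in Proposition 4.1, our constants come from compactness. We do not know whether $K_E=K_S$ for every $H$.

## 7 Appendix

We begin with three lemmas. The first supplies all the worst-case lower bounds.

**Lemma 7.1** *Let $f(\theta)=\sum_{|k|\le b}c_ke^{-ik\theta}$ be real, with $c_k=0$ unless $|k|\in H\cup\{0\}$, and put $c_k=0$ for $|k|>b$. Let $N>K+b$ and $\theta_j=\theta_0+2\pi j/N$. Write the measure*

$$
\nu=\frac1N\sum_{j=0}^{N-1}f(\theta_j)\,\delta_{\theta_j}
$$

*as $\nu_+-\nu_-$, the difference of its positive and negative parts. Then $\int e^{ik\theta}d\nu=c_k$ for $|k|\le K$. If $\nu\ne0$, the following hold.*

1. *If $\nu_+$ and $\nu_-$ have at most $p$ atoms each, then $K$ is not identifying.*
2. *If $c_0=0$ and $\nu_-$ has at most $p$ atoms, then $K$ is not exact.*

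**Proof:** The grid average of $e^{i(k-l)\theta}$ vanishes for $0<|k-l|<N$, which gives the moments.

For part 1, the spikes $\nu_+$ with baseline 0 and the spikes $\nu_-$ with baseline $c_0$ have the same observed moments.

For part 2, take the model with spikes $\nu_-$ and baseline 0. Its matrix $G$ has smallest eigenvalue 0. The matrix $G+T(c)$ is another admissible completion, and it is nonnegative definite because it is the moment matrix of $\nu_+$. It remains to check that $T(c)\ne0$. Let $U\in\mathcal U_p$ vanish at the atoms of $\nu_-$. If $T(c)=0$, then $\int|U|^2d\nu_+=0$, so $\nu$ is carried by the zeros of $U$. Its moments of orders $0,\dots,p$ vanish, and hence $\nu=0$, a contradiction. $\square$

**Lemma 7.2** *Let $U\in\mathcal U_p$, and let $c$ be a nonzero hole sequence such that $T(c)$ is nonnegative on $U\mathcal P_{K-p}$. Then the least positive $h$ with $c_h\neq0$ satisfies $h\le p$.*

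**Proof:** If $h>p$, put $Q=U\cdot(1+tz^{h-p})$. Then $Q\in U\mathcal P_{K-p}$ has degree $h$ for $t\ne0$, and $Q^*T(c)Q=2\operatorname{Re}(\overline{U(0)}\,t\,c_h)$. This is negative for a suitable complex $t$. $\square$

The third lemma is the main step in the upper bounds.

**Lemma 7.3** *Let $U\in\mathcal U_p$, and let $T(c)$ be nonnegative on $W=U\mathcal P_{K-p}$. Let $S\subset\{0,\dots,K-1\}$ have more than $p$ elements, and suppose $c_{s-s'}=0$ for all $s,s'\in S$. Then there is a nonzero polynomial $P$, with all its exponents in $S$, such that*

$$
\sum_sP_s\,c_{s-k}=0\qquad\text{for }\ \deg P-K\le k\le\operatorname{ord}P+K .
\tag{7}
$$

The range in (7) consists of all $k$ for which the sum is defined.

**Proof:** The form $T(c)$ vanishes on the space $\mathcal P_S$ of polynomials with exponents in $S$. We first show that $c$ obeys a linear recurrence of order less than $K$.

Let $T'$ be the leading $K\times K$ block of $T(c)$. Since $\mathcal P_S\subset\mathcal P_{K-1}$, this block has more than $p$ nonpositive eigenvalues. The span of their eigenvectors therefore contains a nonzero element $R$ of $U\mathcal P_{K-1-p}$, which has codimension $p$ in $\mathcal P_{K-1}$. The form is both nonpositive and nonnegative at $R$, so $T'R=0$.

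Define $u_k=\sum_sR_sc_{s-k}$ on the interval $I=[\deg R-K,\ \operatorname{ord}R+K]$. We have just shown that $u_0=\dots=u_{K-1}=0$.

Let $-\operatorname{ord}R\le j\le K-\deg R$. Because $U(0)\ne0$, the polynomial $z^jR$ belongs to $W$. By the Toeplitz property, the form vanishes at it. The Cauchy–Schwarz inequality on $W$ then gives

$$
0=(z^iU)^*\,T(c)\,(z^jR)=\sum_{l=0}^p\bar U_l\,u_{i-j+l},\qquad 0\le i\le K-p .
$$

As $i$ and $j$ vary, this covers every window of $p+1$ consecutive points of $I$. The extreme coefficients of $U$ are nonzero, and $u$ has $K\ge p$ consecutive zeros. Hence $u=0$ on $I$.

Thus $c$ satisfies, on all of $[-K,K]$, the recurrence with coefficients $R_s$, whose order is $e=\deg R-\operatorname{ord}R<K$. If $e=0$, then $c=0$ and there is nothing to prove. Otherwise, use the recurrence to extend $c$ to all integers in both directions.

Since $W$ has codimension $p$, the matrix $T(c)$ has at most $p$ negative eigenvalues. Some nonzero $P\in\mathcal P_S$ is orthogonal to all their eigenvectors. As $P^*T(c)P=0$, it follows that $T(c)P=0$. So the sequence $k\mapsto\sum_sP_sc_{s-k}$, now defined on all integers, vanishes for $0\le k\le K$. It satisfies a recurrence of order $e$ with nonzero extreme coefficients, and therefore vanishes identically. This proves (7). $\square$

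**Proof of Proposition 3.1:** If no hole lies in $[1,K]$, there is nothing to prove. Otherwise put

$$
\gamma(U,c)=-\min\{Q^*T(c)Q:\ Q\in U\mathcal P_{K-p},\ Q^*Q=1\}.
$$

This function is continuous, and positively homogeneous in $c$. By hypothesis it is positive on the compact set of pairs with $U\in\mathcal U_p$ and $\|T(c)\|=1$. Hence $\gamma(U,c)\ge\gamma_0\|T(c)\|$ for some $\gamma_0=\gamma_0(p,K,H)>0$.

Given a model of order at most $p$, choose $U\in\mathcal U_p$ vanishing at its spikes. Write a maximizer as $\hat G=G+E+T(c)$, where $E$ is as in Section 4.1 and $c$ is a hole sequence. Since $G+E$ is an admissible completion,

$$
\lambda_{\min}(\hat G)\ge A_0-\|E\| .
$$

By (3), $Q^*GQ=A_0$ for every unit vector $Q\in U\mathcal P_{K-p}$. Therefore

$$
\lambda_{\min}(\hat G)\le A_0+\|E\|-\gamma(U,c).
$$

Together these give

$$
\gamma(U,c)\le2\|E\| .
\tag{8}
$$

Thus $|c_k|\le\|T(c)\|\le2\|E\|/\gamma_0$. Finally, $\|E\|$ is at most $2K+1$ times the largest error in the observed moments, which proves (4). $\square$

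**Proof of Proposition 3.2:** For each observed moment, the discretization error is $O(1/n)$ and the noise is $O_P(n^{-1/2})$. By (4), $\|\hat G-G\|=O_P(n^{-1/2})$. Exactly $p_0$ eigenvalues of $G$ exceed $A_0$, and the others equal $A_0$. Weyl's inequality gives $P(\hat p=p_0)\to1$.

At order $p_0$ the smallest eigenvalue is simple, and so are the zeros of its eigenvector. The parameters are thus smooth functions of $(g_0,\dots,g_{p_0})$ near the true value, and $\sqrt n$-consistency follows.

Suppose the derivative of $y$ vanished in some nonzero direction of the parameter space. A step of size $t$ in that direction would change the observed moments by $O(t^2)$. By exactness for the displaced model and (4) for the original one, it would change all of $g_0,\dots,g_K$ by $O(t^2)$. The parameters would then change by $O(t^2)$, a contradiction. $\square$

**Proof of Theorem 4.1:** The upper bound on $K_S$ is (6) with $a=b=h$, which is proved below.

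For the lower bound, let $q=\lfloor p/h\rfloor$. Apply Lemma 7.1 with $f=\sin h\theta$, $\theta_0=0$ and $N=2h(q+1)$. Each of the $2h$ open arcs between the zeros of $f$ contains $q$ grid points. So $\nu_+$ and $\nu_-$ have $hq\le p$ atoms each. Hence no $K<N-h=h(2q+1)$ is identifying. $\square$

**Proof of Proposition 4.1:** Grouping the indices modulo $h$ splits $T(c)$ into $h$ tridiagonal blocks. A block has some order $M'\ge M$, and its eigenvalues are $2|c_h|\cos\{\pi j/(M'+1)\}$ for $1\le j\le M'$. Thus $T(c)$ has at least $h(q+1)>p$ eigenvalues not exceeding $-2|c_h|\cos\{\pi(q+1)/(M+1)\}$.

The span of their eigenvectors meets $U\mathcal P_{K-p}$ nontrivially. Hence $\gamma(U,c)\ge2|c_h|\cos\{\pi(q+1)/(M+1)\}$, and (8) gives the bound. If $K\ge3p+2h-1$, then $M+1\ge3(q+1)$, and the cosine is at least $1/2$. $\square$

**Proof of Theorem 4.2:** We may take $r\ge1$ and discard the holes beyond $K$. Suppose the hypothesis of Proposition 3.1 fails for some $U$ and $c$. Let $h$ be the least positive index with $c_h\ne0$. Then $h\in H$, and $h\le p$ by Lemma 7.2.

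Let $F$ be the set of positive elements of $H\cup(H-h)$. It has at most $2r-1$ elements. Put $s_0=0$, and let $s_{i+1}$ be the least integer above $s_i$ that is not in $\{s_0,\dots,s_i\}+F$. At most $p(2r-1)$ integers are skipped before $s_p$, so $s_p\le2rp\le K-p$. The positive differences of $S=\{s_0,\dots,s_p\}$ avoid $F$.

Lemma 7.3 gives a polynomial $P$ satisfying (7). The value $k=\operatorname{ord}P-h$ is in the range of (7), because $\deg P-\operatorname{ord}P+h\le2rp+p\le K$. For every exponent $s>\operatorname{ord}P$ of $P$, the index $s-k=(s-\operatorname{ord}P)+h$ is not a hole. So (7) reduces to $P_{\operatorname{ord}P}\,c_h=0$, a contradiction. Hence $K$ is stable.

For the second statement, place unit spikes at the even vertices of a regular $2p$-gon, and compare with unit spikes at its odd vertices. The two models have the same moments except at odd multiples of $p$. The first of these outside $H$ is $(2r+1)p$. $\square$

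**Proof of Theorem 4.3:**

1. *The upper bound.* Let $K\ge K^*$, and suppose the hypothesis of Proposition 3.1 fails for $U$ and $c$. As before, the least positive $h$ with $c_h\ne0$ belongs to $H$ and is at most $p$. Put
$$
q=\lfloor p/h\rfloor\ge1,\qquad m=h+b,\qquad K'=mq+h .
$$
Then $p<K'\le K$. We restrict $c$ to $[-K',K']$; the restricted form is nonnegative on $U\mathcal P_{K'-p}$.

   The set $S=\{mi+j:\ 0\le i\le q,\ 0\le j<h\}$ lies in $[0,K'-1]$ and has $h(q+1)>p$ elements. Its differences are, in absolute value, either less than $h$ or greater than $b$, so $c$ vanishes on them. Lemma 7.3, with $K'$ in place of $K$, gives a nonzero polynomial
$$
P=\sum_{i=0}^qz^{mi}B_i(z),\qquad B_i\in\mathcal P_{h-1}.
$$
Put $F_+=\sum_{l=h}^bc_{-l}z^l$ and $F_-=\sum_{l=h}^bc_lz^{-l}$. By (7), the coefficient of $z^k$ in $(F_++F_-)P$ vanishes for $0\le k\le K'+\operatorname{ord}P$. Now
$$
(F_++F_-)P=B_0F_-+\sum_{i=0}^{q-1}z^{mi}\big(B_iF_++B_{i+1}z^mF_-\big)+z^{mq}B_qF_+ .
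$$
The first term has only negative exponents. The $i$th term of the sum has its exponents in $[mi+h,\ mi+m-1]$, and the last term has exponents at least $K'$. These ranges are disjoint, so every term of the sum is zero:
$$
B_iF_+=-B_{i+1}\,z^mF_-,\qquad0\le i<q .
$$
   Since $F_+$, $F_-$ and $P$ are nonzero, all the $B_i$ are nonzero. Also $\operatorname{ord}F_+=h\le\operatorname{ord}(z^mF_-)$, so $\operatorname{ord}B_{i+1}\le\operatorname{ord}B_i$. Hence $\operatorname{ord}B_q\le\operatorname{ord}B_0=\operatorname{ord}P$. The last term therefore has a nonzero coefficient at the exponent $K'+\operatorname{ord}B_q\le K'+\operatorname{ord}P$. This contradiction proves (6).

2. *The lower bound for a band.* Fix $h$ with $a\le h\le\min(b,p)$, and define $q$ and $m$ as above. Consider
$$
f(\theta)=\pm\sin\frac{m\theta}2\ \prod_{j=2h}^{m-1}\sin\frac{\theta-2\pi j/m}{2}.
\tag{9}
$$
The product has $b-h$ factors, so the frequencies of $f$ are integers with absolute values in $[h,b]$. The zeros of $f$ are the points $2\pi j/m$. They are simple for $0\le j<2h$, and double otherwise. For one choice of the sign, $f$ is therefore negative on exactly $h$ of the $m$ open arcs between its zeros.

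   Take $\theta_0=0$ and $N=m(q+1)$ in Lemma 7.1. Each arc contains $q$ grid points, so $\nu_-$ has $hq\le p$ atoms. Hence no $K<N-b=mq+h$ is exact. Maximizing over $h$ gives $K_E\ge K^*$.

3. *The lower bound for multiples.* Let $q=\lfloor p/a\rfloor$. For $h=ia$ with $1\le i\le\min(r,q)$, the expression in (6) equals $a\{(i+r)\lfloor q/i\rfloor+i\}$. This is at most $a(q+rq/i+i)\le a\{(r+1)q+1\}$, with equality throughout at $i=1$. This gives the stated value of $K^*$.

   Let $f$ be the function (9) for the band $\{1,\dots,r\}$ with $h=1$. Apply Lemma 7.1 to $f(a\theta)$, with $\theta_0=0$ and $N=a(r+1)(q+1)$. Then $\nu_-$ has $aq\le p$ atoms, and no $K<N-ra=K^*$ is exact. $\square$

**Proof of Corollary 4.1:** The value of $K_E$ and $K_S$ is case 2 of Theorem 4.3 with $a=1$.

The difference of two spike trains of order at most $p$ has at most $2p$ atoms. It vanishes if $2p$ consecutive moments vanish, because Vandermonde matrices are invertible. Hence $K_I\le2p+r$.

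For the reverse inequality, let $N=2p+2r$ and $\theta_j=2\pi j/N$. Put $f=\prod_{j\in J}\sin\{(\theta-\theta_j)/2\}$, where $J=\{0\}\cup\{p+1,\dots,p+2r-1\}$. As $|J|=2r$, this is a trigonometric polynomial of degree $r$. The remaining grid points form two blocks of $p$ points, separated by an odd number of simple zeros. So $f$ has opposite signs on the two blocks. By Lemma 7.1, no $K<N-r=2p+r$ is identifying. $\square$

**Proof of Theorem 4.4:** Put $N=K+b+1$. For a nonzero $f$ as in the definition of $\alpha$, let $n_f(\theta_0)$ be the number of grid points $\theta_0+2\pi j/N$ at which $f<0$. Its average over $\theta_0$ is

$$
\frac N{2\pi}\operatorname{meas}\{f<0\}.
\tag{10}
$$

If $c$ denotes the coefficients of $f$, Lemma 7.1 gives

$$
Q^*T(c)Q=\frac1N\sum_jf(\theta_j)\,|Q(e^{i\theta_j})|^2,\qquad Q\in\mathcal P_K .
\tag{11}
$$

A nonzero $Q\in\mathcal P_K$ cannot vanish at all $N$ grid points.

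1. *The cutoffs.* The Vandermonde argument just used gives $K_I\le2p+b$. Since $a\in H$, Theorem 4.1 gives $K_I\ge a(2\lfloor p/a\rfloor+1)\ge2p-a+2$.

   Suppose $N\alpha>p+b$. Let $c$ be a nonzero hole sequence, let $f=\sum c_ke^{-ik\theta}$, and let $U\in\mathcal U_p$. By (10) we can choose $\theta_0$ with $n_f(\theta_0)>p+b$. Then $f\ge0$ at no more than $K-p$ grid points. Choose a nonzero $V\in\mathcal P_{K-p}$ vanishing at these points. By (11), the form is negative at $Q=UV$, so $K$ is stable by Proposition 3.1. This applies to every $K\ge\lfloor(p+b)/\alpha\rfloor-b$.

   Suppose instead that $N\alpha<p+1$. Choose $f$ for which (10) is less than $p+1$. Then $n_f\le p$ on a set of $\theta_0$ of positive measure, and $\nu\neq0$ for all but finitely many $\theta_0$. By Lemma 7.1, $K$ is not exact. This gives the lower bound on $K_E$.

2. *The constant $\alpha$.* Build a set $S\subset[0,K]$ greedily, as in the proof of Theorem 4.2, so that its differences avoid $H$. Every integer of $[0,K]$ lies in $S$ or in $S+H$, so $|S|\ge(K+1)/(r+1)$. The form (11) vanishes on $\mathcal P_S$.

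   Take $\theta_0$ such that no grid point is a zero of $f$. If $n_f(\theta_0)<|S|$, some nonzero $Q\in\mathcal P_S$ vanishes at all grid points where $f<0$. Then (11) is positive, a contradiction. Averaging over $\theta_0$ and letting $K\to\infty$ gives $\alpha\ge1/(r+1)$. The choice $f=\cos a\theta$ gives $\alpha\le1/2$.

   If all holes are odd multiples of $2^j$, then $f(\theta+\pi/2^j)=-f(\theta)$ for every $f$, and $\alpha=1/2$.

   Otherwise $H$ contains two elements $du$ and $du'$, with $u<u'$ coprime and of opposite parity. The numbers $m_1=u'+u$ and $m_2=u'-u$ are odd and coprime. With $x=d\theta/2$,
$$
f=\cos du\theta+\cos du'\theta=2\cos m_1x\,\cos m_2x .
$$
   We have $\operatorname{sgn}\cos x=\frac4\pi\sum\chi(k)k^{-1}\cos kx$, summed over odd $k\geq1$, where $\chi(k)=(-1)^{(k-1)/2}$ is multiplicative. By Parseval's identity, the mean of $\operatorname{sgn}f$ is
$$
\frac8{\pi^2}\,\frac{\chi(m_1)\chi(m_2)}{m_1m_2}\sum_{t\ge1\text{ odd}}\frac1{t^2}=\pm\frac1{m_1m_2}\ne0 .
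$$
   So one of $f$ and $-f$ is negative on less than half of the circle, and $\alpha<1/2$. $\square$

**Proof of Theorem 5.1:** Put $d=K-p$, $U=\prod_j(z-e^{i\tau_j})$ and $W=U\mathcal P_d$. The locations are distinct almost surely, and by (3), $W$ is then the eigenspace of $G$ for $A_0$. For a hole sequence $c$ and $f=\sum c_ke^{-ik\theta}$, we have

$$
Q^*T(c)Q=\frac1{2\pi}\int f\,|Q(e^{i\theta})|^2d\theta .
$$

If every nonzero $c$ gives a form that is negative somewhere on $W$, the true moments are the only maximizer. If some $c$ gives a form that is positive definite on $W$, then $\lambda_{\min}(G+tT(c))>A_0$ for small $t>0$, and the true moments are not a maximizer.

1. *The size of $U$.* Let $L(\theta)=\log|U(e^{i\theta})|$ and $s_k=\sum_je^{-ik\tau_j}$. In $L^2$,
$$
L(\theta)=-\operatorname{Re}\sum_{k\ge1}\frac{s_k}ke^{ik\theta},\qquad E|s_k|^2=p .
$$
Let $L_m$ be the sum of the first $m$ terms, and take norms with respect to $d\theta/2\pi$. Then
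$$
E\|L\|_2^2\le p,\qquad E\|L-L_m\|_2^2\le p/(2m).
\tag{12}
$$
We claim that, for $m=2^{l_0}-1$ and an absolute constant $C$,
$$
\limsup_{p\to\infty}\ p^{-1/2}\,E\sup_\theta\,(L-L_m)^+\le C\,2^{-l_0/4}.
\tag{13}
$$
Put $\rho=\exp(-p^{-3/4})$. From $|\rho e^{i\theta}-e^{i\tau}|^2\ge\rho\,|e^{i\theta}-e^{i\tau}|^2$ we get
$$
L(\theta)\le\tfrac12p^{1/4}-\operatorname{Re}\sum_{l\ge0}Y_l(\theta),\qquad Y_l=\sum_{2^l\le k<2^{l+1}}\rho^k\frac{s_k}ke^{ik\theta}.
$$
For fixed $\theta$, $Y_l$ is a sum of $p$ independent centered terms. Each is bounded by $\rho^{2^l}$ and has variance at most $\rho^{2^{l+1}}2^{-l}$. Hence
$$
E|Y_l|^4\le\rho^{2^{l+2}}\big(3p^24^{-l}+p\,2^{-l}\big).
$$
Since $Y_l^2$ has fewer than $2^{l+1}$ frequencies, $\|Y_l\|_\infty\le2^{(l+1)/4}\|Y_l\|_4$. Therefore
$$
E\|Y_l\|_\infty\le C\rho^{2^l}\big(p^{1/2}2^{-l/4}+p^{1/4}\big).
$$
The sum over $l\ge l_0$ is $O(p^{1/2}2^{-l_0/4}+p^{1/4}\log p)$. Removing the factors $\rho^k$ from the first $m$ terms costs at most $mp^{-1/4}$ in expectation. This proves (13).

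   In particular $\sup L=O_P(\sqrt p)$. Write $\langle\cdot\rangle_J$ for the mean over an arc $J$. By (12), $|\langle L\rangle_J|=O_P(\sqrt p)$, uniformly over arcs of any fixed length.

2. *Success.* By compactness there is a $\delta\in(0,1)$, depending only on $H$, with the following property. Every $f$ with frequencies in $\pm H$ and $\|f\|_\infty=1$ satisfies $f\le-\delta$ on some arc $|\theta-\theta_0|\le2\delta$. Let $J$ be the arc $|\theta-\theta_0|\le\delta$, and let $V=\{(1+ze^{-i\theta_0})/2\}^d$. By Jensen's inequality,
$$
\int f|UV|^2d\theta\le-2\delta^2\cos^{2d}(\delta/2)\,e^{2\langle L\rangle_J}+2\pi\cos^{2d}(\delta)\,e^{2\sup L}.
$$
If $d/\sqrt p\to\infty$, then with probability tending to one the right side is negative for all such $f$ at once. Hence $\pi_p\to1$.

3. *Failure.* By the central limit theorem, $L_m/\sqrt p$ converges in distribution, in the uniform norm, to
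$$
X_m=-\operatorname{Re}\sum_{k\le m}\zeta_ke^{ik\theta}/k,
$$
where the $\zeta_k$ are independent standard complex normal variables. These are the partial sums of Wiener's series. They converge uniformly almost surely [10] to a process $X$, and $X-X(0)$ is a multiple of a Brownian bridge. So $X$ has almost surely a unique maximum point on the circle.

   Fix $h\in H$, and let $O(\theta_0)$ be the arc on which $|\theta-\theta_0|\ge\pi/(3h)$. For a continuous function $x$ and $0<\delta<\pi/(3h)$, put
$$
\Gamma_\delta(x)=\max_{\theta_0}\Big\{\min_{|\theta-\theta_0|\le\delta}x-\max_{O(\theta_0)}x\Big\}.
$$
   This functional is continuous in the uniform norm. As $\delta\downarrow0$, $\Gamma_\delta(X)$ increases almost surely to a positive limit. Given $\eta>0$, choose $\delta$ and $\varepsilon>0$ with $P\{\Gamma_\delta(X)>5\varepsilon\}>1-\eta$.

   Now take $m=2^{l_0}-1$ large. By (12), (13) and the convergence above, for all large $p$ the following three statements hold together with probability at least $1-4\eta$:
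$$
\Gamma_\delta(L_m)>4\varepsilon\sqrt p,\qquad\sup(L-L_m)\le\varepsilon\sqrt p,\qquad\sup_{|J|=2\delta}|\langle L-L_m\rangle_J|\le\varepsilon\sqrt p .
$$
   On this event there is a $\theta_0$ such that the arc $J=\{|\theta-\theta_0|\le\delta\}$ satisfies $\langle L\rangle_J\ge\Lambda+2\varepsilon\sqrt p$, where $\Lambda=\sup_{O(\theta_0)}L$.

   The function $\zeta\mapsto\langle\log|e^{i\theta}-\zeta|\rangle_J-\log(1+|\zeta|)$ is continuous on $\mathbb C$ and tends to zero at infinity. It is therefore at least $-C_\delta$ for some $C_\delta\ge0$. Factoring a nonzero $V\in\mathcal P_d$ gives $\langle\log|V|\rangle_J\ge\log\|V\|_\infty-C_\delta d$.

   Take $f=\cos h(\theta-\theta_0)$, which is at least $1/2$ outside $O(\theta_0)$. Jensen's inequality gives
$$
\int f|UV|^2d\theta\ge\|V\|_\infty^2\,e^{2\Lambda}\big(\delta\,e^{4\varepsilon\sqrt p-2C_\delta d}-2\pi\big).
$$
   If $d/\sqrt p\to0$, this is positive for large $p$ and every nonzero $V\in\mathcal P_d$. Thus $\limsup\pi_p\le4\eta$, and $\eta$ was arbitrary. $\square$
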